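# Lower Bounds on the Number of Exercise Boundaries in Multiple Stopping of Linear Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Options with several exercise rights are usually managed with one threshold for each right. We ask how many boundary points per right are needed to approach the value, at a given initial state, of a perpetual option with $n$ rights and a fixed refracting time. The underlyer is a linear diffusion with continuous nondegenerate coefficients and natural boundaries, and the payoff is nonnegative and continuous. A single right never needs more than two points. For the ordinary call payoff we construct diffusions, depending on $n$, on which upper-threshold rules earn only a fraction $O(\log\log n/\log n)$ of the value. For each $\kappa<1$ we construct others on which every rule with at most $n^\kappa$ boundary points per right loses a fixed fraction of the call's value, depending only on $\kappa$. The exponent is sharp: $\lceil 2n/\varepsilon\rceil$ points always suffice to lose at most the fraction $\varepsilon$. To guarantee merely some fixed fraction of the value, over all diffusions and payoffs, order $\sqrt n$ points are necessary and sufficient.

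*Key words:* optimal multiple stopping; diffusions; swing options; threshold rules; lower bounds

*MSC2020 subject classification:* Primary: 60G40; secondary: 60J60, 91G20

## 1. Introduction

This paper examines how simple a good exercise rule can be when an option carries many rights. Carmona and Dayanik [5] solved the perpetual multiple-stopping problem for a general linear diffusion and a general payoff by computing $n$ concave majorants in succession. In each of their four examples they arrive at a rule with one threshold per right. For a single right, simplicity is automatic: a concave majorant is a supremum of chords, so two exercise levels suffice from any given initial state. One may hope that a few levels per right remain nearly optimal for $n$ rights. We show that this fails even for the call, and we determine the powers of $n$ that are needed.

A *rule* uses the $i$th right at the first permitted visit to a closed set $D_i$. It is a *$k$-rule* if every $D_i$ has at most $k$ boundary points. The sets may be tuned to all the data, including the initial state. Let $V_n$ be the value of the option and $V_{n,k}$ the supremum of the rewards of $k$-rules. Under the standing assumptions of §2, we prove three lower bounds.

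1. For every large $n$ there is a diffusion on which all rules of the form $D_i=[x_i,\infty)$ earn at most $C(\log\log n/\log n)V_n$ from the call payoff (Theorem 6.2).
2. For every $\kappa<1$ there is $\varepsilon>0$ such that, for every large $n$, the call on some diffusion satisfies $V_{n,k}\le(1-\varepsilon)V_n$ for all $k\le n^\kappa$ (Theorem 6.3).
3. On every diffusion, Brownian motion included, and with refracting time $1/n$, some smooth bounded payoff satisfies $V_{n,k}\le C(k^2/n)^{1/4}V_n$ for all $k$. Here $C$ does not depend on $n$ or $k$ (Theorem 6.1).

In the opposite direction, Theorems 3.1 and 5.1 give, for every diffusion, payoff, discount rate and refracting time,
$$V_{n,k}\ge\Big(1-\frac{2n}{k}\Big)V_n\qquad\text{and}\qquad V_{n,k}\ge c\,\min\Big(1,\frac{k^2}{n}\Big)V_n,$$
where $c>0$ is an absolute constant. Thus the worst-case ratio $V_{n,k}/V_n$ tends to zero exactly when $k=o(\sqrt n)$. It tends to one if $k/n\to\infty$, and only if $k\ge n^{1-o(1)}$.

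Earlier work on the shape of exercise regions is mainly about exact optimality in structured models. Carmona and Touzi [6] obtained thresholds for the perpetual put on geometric Brownian motion. Leung et al. [15] and Long and Zhang [16] obtained them in Lévy models, and Christensen and Lempa [8] treated exponential refracting times by resolvent methods. On a finite horizon, De Angelis and Kitapbayev [10] found two boundaries per right, except the last, for a put whose rights must all be used. Ano [1, 2] proved that one boundary suffices for the Black–Scholes put with optional rights, and for diffusions with monotone payoffs under a single-crossing condition. Quantization methods [3] give upper bounds on the error of finite grids under regularity assumptions. We know of no earlier lower bound on the number of boundary points of approximately optimal rules.

Some of our tools are borrowed. The level-set discretization in Theorem 3.1 is in the spirit of the approximation sets of Halman et al. [12]. Lemma 3.2 refines the classical fact that balayage decreases energy. Section 4 uses a drift argument of the kind studied by Hajek [11], and the sampling and pruning in §5 resemble contention resolution [7].

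In statements 1 and 2 the diffusion and the discount rate depend on $n$, and the coefficients are smooth but vary sharply. In statement 3 the payoff depends on $n$ and oscillates. None of the three says that thresholds fail for calls or puts in the standard models.

The paper is arranged as follows. In §2 we recall the solution of the multiple-stopping problem. In §3 we study rules with finitely many exercise levels. In §4 we solve a scheduling problem, which yields the square-root guarantee in §5. The examples that prove the lower bounds are in §6, which does not depend on §§4–5.

## 2. Multiple stopping of linear diffusions: A short review

Let $dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dB(t)$ on $\mathcal I=(a,b)$, where $\mu$ and $\sigma>0$ are continuous and both boundaries are natural. Fix a discount rate $\beta>0$, a refracting time $\delta>0$, an initial state $x$, and a continuous payoff $h\ge0$.

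A *strategy* is a sequence of stopping times with $\tau_{i+1}\ge\tau_i+\delta$. Independent randomization is allowed, and an infinite stopping time pays nothing. The value is
$$V_n(x)=\sup\ \mathbb E_x\sum_{i=1}^n e^{-\beta\tau_i}h(X(\tau_i)).$$
We assume that $0<V_1<\infty$. Cutting a strategy into consecutive pieces shows that $V_n\le\lceil n/m\rceil V_m$.

The rule associated with closed sets $D_1,\dots,D_n\subset\mathcal I$ is
$$\tau_1=\inf\{t\ge0:X(t)\in D_1\},\qquad \tau_{i}=\inf\{t\ge\tau_{i-1}+\delta:X(t)\in D_{i}\}.$$
We call it a *$k$-level rule* if every $D_i$ has at most $k$ points, and write $V^\circ_{n,k}(x)$ for the supremum of the rewards of such rules. Clearly $V^\circ_{n,k}\le V_{n,k}\le V_n$. By continuity of the paths, every rule satisfies
$$X(\tau_i)\in\partial D_i\quad\text{on }\{\tau_i<\infty\},\quad\text{unless }\tau_i=0\text{ or }\tau_i=\tau_{i-1}+\delta. \tag{1}$$

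Write $T_y$ and $T_D$ for hitting times, and put $P_\delta f(y)=\mathbb E_y e^{-\beta\delta}f(X(\delta))$. Let $\psi$ and $\varphi$ be the increasing and decreasing fundamental solutions, normalized by $\psi(x)=\varphi(x)=1$. Thus $\mathbb E_ye^{-\beta T_z}$ equals $\psi(y)/\psi(z)$ for $y\le z$ and $\varphi(y)/\varphi(z)$ for $y\ge z$. The function $F=\psi/\varphi$ maps $\mathcal I$ onto $(0,\infty)$ and has a positive continuous derivative. We call $(f/\varphi)\circ F^{-1}$ the *transform* of $f$.

We use the following facts. The first three are in [5, §§4–5] and [9], and the last is in [4, 13].

**F.1.** A finite function $U\ge0$ is $\beta$-excessive if and only if its transform is concave. In that case $U$ is continuous, $e^{-\beta t}U(X(t))$ is a supermartingale, and $P_\delta U$ is excessive.

**F.2.** With $V_0=0$, the function $V_n$ is the smallest excessive majorant of $h+P_\delta V_{n-1}$.

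**F.3.** For a finite set $D$, the transform of $y\mapsto\mathbb E_ye^{-\beta T_D}f(X(T_D))$ is the polygon that starts at the origin, interpolates the transform of $f$ on $F(D)$, and is constant afterwards.

**F.4.** The transition density $p_t(y,z)$ with respect to the speed measure is symmetric and jointly continuous. Moreover, $p_t(y,y)$ is nonincreasing in $t$, and $p_t(y,z)^2\le p_t(y,y)p_t(z,z)$.

## 3. Rules with finitely many levels

We first observe that any strategy confined to given finite sets can be replaced by a rule.

**Lemma 3.1.** *Let $A_1,\dots,A_n\subset\mathcal I$ be finite. Put $v_0=0$, and let $v_i$ be the smallest excessive majorant of $(h+P_\delta v_{i-1})\mathbf 1_{A_{n-i+1}}$. Then $v_n(x)$ is the largest reward of a strategy with $X(\tau_i)\in A_i$ on $\{\tau_i<\infty\}$ for all $i$. It is attained by a rule with $D_i\subset A_i$.*

*Proof.* Applying optional sampling $n$ times shows that no such strategy earns more than $v_n(x)$. Let $D_{n-i+1}$ be the set of points of $A_{n-i+1}$ at which $v_i=h+P_\delta v_{i-1}$. The transform of $v_i$ is the smallest nonnegative concave function above finitely many points, so it is the polygon of F.3 for this contact set. Hence $v_i$ is the reward from collecting $h+P_\delta v_{i-1}$ at the first visit to $D_{n-i+1}$. Induction and the strong Markov property complete the proof. ∎

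**Theorem 3.1.** *For all $n,k\ge1$, we have $V^\circ_{n,k}(x)\ge(1-2n/k)V_n(x)$.*

*Proof.* By monotone convergence we may assume that $h$ has compact support. Then $V_n$ is at most a multiple of the excessive function $\min(\psi,\varphi)$. Take a supporting line of the transform of $V_n$ at $F(x)$, and increase its slope and intercept slightly. This gives $\ell=\alpha_1\psi+\alpha_2\varphi\ge V_n$, with $\alpha_1,\alpha_2>0$ and with $\ell(x)$ as close to $V_n(x)$ as we wish. The ratio $V_n/\ell$ vanishes at both ends of $\mathcal I$.

We choose the sets of Lemma 3.1 successively so that $v_i+(2i/k)\ell\ge V_i$. Suppose that this holds for $i-1$. The function $f=h+P_\delta v_{i-1}$ is continuous and at most $V_n$. Let $A_{n-i+1}$ consist of the smallest and largest points of each nonempty compact set
$$\{f\ge(2j/k)\ell\},\qquad 1\le j\le k/2.$$
There are at most $k$ such points. By concavity of its transform, $v_i\ge(2j/k)\ell$ between the two points chosen for $j$. Therefore $v_i+(2/k)\ell\ge f$ everywhere, and
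$$v_i+\frac{2i}k\ell\ \ge\ h+P_\delta\Big(v_{i-1}+\frac{2(i-1)}k\ell\Big)\ \ge\ h+P_\delta V_{i-1}.$$
The left side is excessive, so it dominates $V_i$ by F.2. Take $i=n$ and let $\ell(x)\downarrow V_n(x)$. ∎

The next inequality limits how much a strategy can exercise at isolated levels. Define
$$G(y,z)=\psi(y\wedge z)\varphi(y\vee z),\qquad \Delta(z)=G(z,z)-\mathbb E_ze^{-\beta\delta}G(X(\delta),z).$$

**Lemma 3.2.** *For any strategy, the measures $\nu_i(A)=\mathbb E_x[e^{-\beta\tau_i};X(\tau_i)\in A]$ satisfy*
$$\sum_{i=1}^n\sum_{z}\Delta(z)\,\nu_i(\{z\})^2\le1. \tag{2}$$
*Moreover, for each compact interval $J\subset\mathcal I$ there is $c_J>0$ such that $\Delta(z)\ge c_J\sqrt\delta$ for all $z\in J$ and $\delta\le1$.*

*Proof.* Put $U_i(z)=\int G(y,z)\nu_i(dy)$ and $\nu_{n+1}=0$. Since $G(\cdot,z)$ is excessive,
$$U_{i+1}(z)\le\int P_\delta G(\cdot,z)\,d\nu_i\le U_i(z)-\Delta(z)\nu_i(\{z\}).$$
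The symmetry of $G$ now gives
$$\int U_{i+1}\,d\nu_{i+1}\le\int U_i\,d\nu_{i+1}=\int U_{i+1}\,d\nu_i\le\int U_i\,d\nu_i-\sum_z\Delta(z)\nu_i(\{z\})^2 .$$
Also $\int U_1\,d\nu_1\le\int G(x,\cdot)\,d\nu_1=U_1(x)\le G(x,x)=1$. Summing over $i$ proves (2).

Let $\tau$ be the minimum of $\delta$ and the exit time from a compact interval containing $J$ in its interior. We have
$$G(y,z)=\psi(y)\varphi(z)-\varphi(y)\varphi(z)\big(F(y)-F(z)\big)^+.$$
Since $e^{-\beta t}\psi(X(t))$ is a martingale up to $\tau$, for $z\in J$ we get
$$\Delta(z)\ge G(z,z)-\mathbb E_ze^{-\beta\tau}G(X(\tau),z)\ge c\,\mathbb E_z(X(\tau)-z)^+ .$$
By continuity of the coefficients, $X(\tau)-z=\sigma(z)B(\delta)+o(\sqrt\delta)$ in $L^2$, uniformly in $z\in J$. This proves the bound for small $\delta$. It extends to all $\delta\le1$ because $\Delta(z)$ is nondecreasing in $\delta$. ∎

## 4. A scheduling problem

In §5 we split the state space into blocks that consume independent random numbers of rights. We then need to assign only a few blocks to each right. This section solves that problem in abstract form.

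Consider a finite list of *jobs*. Job $j$ has an integer size $N_j\ge1$ and a demand $\xi_j\in\{0,\dots,N_j\}$. The demands are independent, and $\mathbb E\xi_j\ge N_j/10$. A counter starts at an integer. The jobs arrive in order, and each is accepted or declined on the basis of earlier demands and independent coin tosses. An accepted job that finds the counter at $i$ takes the numbers $i+1,\dots,i+\xi_j$ and advances the counter to $i+\xi_j$.

A *plan* consists of deterministic sets of jobs $O_i$, $i\in\mathbb Z$, together with an acceptance procedure for each initial value of the counter, such that the number $i$ can be taken only by a job in $O_i$. Its *width* is $\sup_i\sum_{j\in O_i}\sqrt{N_j}$. It has *loss at most $\varepsilon$* if, for every initial value, each job is accepted with probability at least $1-\varepsilon$. If we concatenate plans with loss at most $\varepsilon$, the loss remains at most $\varepsilon$ and the widths at most add.

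**Lemma 4.1.** *Let $0<\varepsilon\le1/10$. Suppose that a list consists of $q$ consecutive groups, each of total size in $[M/2,M]$, and each having a plan with loss at most $\varepsilon$ and width at most $\omega$. Then the list has a plan with loss at most $6\varepsilon$ and width at most $C\varepsilon^{-2}\log^3(2q/\varepsilon)\,\omega$, where $C$ is absolute.*

*Proof.* Measure the counter and the demands in units of $M$. Let $m_s\in[1/20,1]$ be the total mean demand of group $s$, and put $t_s=m_1+\dots+m_s$. For real $\lambda$, let $f_\lambda$ be the piecewise linear function with nodes $u_p=(2^p-1)/\varepsilon$, $p\ge0$, and values
$$f_\lambda(u_p)=(1-2\varepsilon)u_p+2^p\lfloor2^{-p}\lambda\rfloor .$$
Each of its slopes is $1-2\varepsilon$ or $1-3\varepsilon$. On $[u_p,u_{p+1}]$ it depends on $\lambda$ only through $\lfloor2^{-p}\lambda\rfloor$.

If the counter starts at $\lambda$, we steer it along $f_\lambda$. Let $e_s$ be the counter after group $s$ minus $f_\lambda(t_s)$, so that $e_0\in[0,1)$. If $e_{s-1}\le0$, run the plan of group $s$. Otherwise run it with probability $1-4\varepsilon$, and decline the whole group with probability $4\varepsilon$. The increment $e_s-e_{s-1}$ lies in a fixed interval of length one inside $[-1,1]$. Its conditional mean is at least $\varepsilon m_s\ge\varepsilon/20$ in the first case, and at most $-\varepsilon/20$ in the second.

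Put $W=10\varepsilon^{-1}\log(2q/\varepsilon)$. If $e_s>W+1$, there is $s'<s$ with $e_{s'}\le1$ and $e_{s'},\dots,e_s>0$. The centered increments between $s'$ and $s$ then sum to more than $W+(s-s')\varepsilon/20$. For given $s'$ and $s$, this has probability at most $e^{-2\varepsilon W/5}$ by the Azuma–Hoeffding inequality. Negative deviations are treated in the same way, so
$$\mathbb P\Big\{\max_s|e_s|>W+1\Big\}\le2q^2e^{-2\varepsilon W/5}\le\varepsilon .$$
We decline all remaining jobs as soon as $|e_s|>W+1$. The loss is at most $4\varepsilon+\varepsilon+\varepsilon$.

Now group $s$ can take the number $i$ only if
$$|i/M-f_\lambda(t_{s-1})|\le W+2\quad\text{for some }\lambda. \tag{3}$$
Let $O_i$ be the union of the $i$th sets of the plans of these groups. It remains to count the groups satisfying (3) for fixed $i$.

The points $t_{s-1}\le q$ meet $O(\log 2q)$ of the intervals $[u_p,u_{p+1}]$. On one such interval, (3) implies $|i/M-f_\lambda(u_p)|\le W+2+2^p/\varepsilon$, which leaves $O(W)$ values of $\lfloor2^{-p}\lambda\rfloor$. For each of these values, (3) holds for $O(W)$ indices $s$, because the slopes exceed $1/2$ and $m_s\ge1/20$. The total is $O(W^2\log2q)$. ∎

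**Proposition 4.1.** *Suppose that $\sum_jN_j\le n$, and let $R_j\ge0$ be arbitrary weights. Some sublist carrying at least a quarter of the total weight has a plan with loss at most $1/10$ and width at most $C\sqrt n$, where $C$ is absolute.*

*Proof.* Put $\ell_j=\log_2(4n/N_j)\ge2$. Sort the jobs by the residue of $\lfloor4\log_2\ell_j\rfloor$ modulo 4, and keep the heaviest class, say that of $r\in\{0,1,2,3\}$. For $g\ge0$ define
$$l_g=2^{g+r/4},\qquad M_g=4n\,2^{-l_g}.$$
Since $2^{1/4}<6/5$, every job that we keep satisfies $2^{-l_g/5}M_g<N_j\le M_g$ for exactly one $g$, which we call its generation.

Let $\omega_g$ be the least number with the following property: every sublist of jobs of generation at least $g$, with total size at most $2M_g$, has a plan with loss at most $10^{-g-1}$ and width at most $\omega_g$. Then $\omega_g=0$ for large $g$. As $M_0\ge n$, it suffices to bound $\omega_0$.

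Such a sublist contains at most $2^{1+l_g/5}$ jobs of generation $g$. We always accept them and put them in every $O_i$. They separate the other jobs into at most $1+2^{1+l_g/5}$ runs. Cut each run into groups of total size in $[M_{g+1},2M_{g+1}]$ and one smaller remainder. There are at most $2M_g/M_{g+1}=2^{1+l_g}$ groups in a run. Apply Lemma 4.1 to them with $\varepsilon=10^{-g-2}$, and concatenate all the resulting plans. Since $l_g\le2^{g+1}$, we obtain
$$\omega_g\le C_1^{\,g+1}\,2^{l_g/5}\big(\sqrt{M_g}+\omega_{g+1}\big)$$
with an absolute constant $C_1\ge1$. Iterating, and using $l_0+\dots+l_g\le2l_g$, gives
$$\omega_0\le2\sqrt n\sum_{g\ge0}C_1^{(g+1)^2}\,2^{-l_g/10}.$$
The series is bounded by an absolute constant because $l_g\ge2^g$. ∎

## 5. A fixed fraction of the value

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for every model of §2 and all $n,k\ge1$,*
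$$V^\circ_{n,k}(x)\ge c\,\min(1,k^2/n)\,V_n(x).$$

We prepare the proof with a change of measure. Since $b$ is natural, $e^{-\beta t}\psi(X(t))$ is a martingale [17]. Let $\mathbb Q$ be the measure on path space with this density process, and put $Z=\log F(X)$, so that $Z(0)=0$. Let $w$ be $h/\psi$ expressed in the coordinate $Z$. The reward of a strategy is then $\int w\,d\nu$, where
$$\nu(A)=\sum_i\mathbb Q\{\tau_i<\infty,\ Z(\tau_i)\in A\}$$
is its *exercise measure*. In this section, levels and hitting times refer to $Z$.

The formulas for $\mathbb E_ye^{-\beta T_z}$ give $\mathbb Q_z\{T_y<\infty\}=e^{-(z-y)^+}$. Hence $Z$ visits every $y\ge0$, and its last visit $L_y$ is finite. Set $L_y=-\infty$ if $y$ is never visited, and define
$$K(z,y)=\mathbb Q_z\{0\le L_y<\delta\}=e^{-(z-y)^+}-\mathbb E^{\mathbb Q}_z e^{-(Z(\delta)-y)^+},\qquad p(y)=K(y,y)\in(0,1].$$
Both terms of the difference are nondecreasing and 1-Lipschitz in $y$. Therefore
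$$|K(z,y)-p(z)|\le|z-y|. \tag{4}$$
The intervals $[\tau_i,\tau_i+\delta)$ are disjoint. By the strong Markov property, every exercise measure thus satisfies
$$\int K(z,y)\,\nu(dz)=\mathbb Q\Big\{L_y\in\bigcup_i[\tau_i,\tau_i+\delta)\Big\}\le1. \tag{5}$$

*Proof of Theorem 5.1.* We first show that $C_0\sqrt n$ levels per right earn a fixed fraction of $V=V_n(x)$, for an absolute constant $C_0$.

*Step 1: Reductions.* Take a strategy earning more than $2V/3$. Reflecting the state space if necessary, we may assume that it earns more than $V/3$ in $\{Z\ge0\}$. Restrict its exercise measure to a bounded interval in $[0,\infty)$. We obtain a measure $\nu$ of mass at most $n$ that satisfies the inequality in (5), with $\int w\,d\nu\ge V/3$.

Suppose that at least half of this integral comes from $\{p<10/n\}$. Then some $y\ge0$ has $p(y)<10/n$ and $w(y)\ge V/(6n)$. The rule that uses only this level earns
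$$w(y)\sum_{i=0}^{n-1}(1-p(y))^i\ge \frac{n\,w(y)}{40}\ge \frac V{240},$$
as required. We may therefore assume that $\nu$ is carried by $\{p\ge10/n\}$ and that $\int w\,d\nu\ge V/6$.

*Step 2: Random blocks.* Group the intervals $[0,1),[1,2),\dots$ into consecutive *segments*, closing a segment as soon as its $\nu$-mass reaches one. An unbounded segment of mass less than one is left at the end. Call a point *light* unless it lies in the last unit interval of a bounded segment. The light part of every segment has mass less than one.

Choose a uniform residue modulo 64. In each bounded segment whose index has this residue, place a *cut*, distributed according to the normalized restriction of $\nu$. The cuts $c_1<c_2<\cdots$ divide $[0,\infty)$ into *blocks* $[c_j,c_{j+1})$, where $c_0=0$ and the last endpoint is $\infty$. Each block meets at most 65 segments. Bounded segments have mass and length at least one, so for every $y\ge0$, (5) and a geometric sum give
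$$\mathbb E\sum_{j\ge1}K(c_j,y)\le\frac1{64},\qquad\mathbb E\sum_{c_j>y}e^{-(c_j-y)}\le\frac3{64}.$$

*Step 3: Random levels.* Put $\theta=1/400$. Independently of the cuts, let $\Pi$ be a Poisson process with intensity $\theta p(y)\nu(dy)$. Call a point $y$ of $\Pi$ *good* if the following hold, where $\Pi'$ is $\Pi$ with one copy of $y$ removed:

(i) $\displaystyle\sum_{z\in\Pi'}\frac{K(z,y)}{p(z)}+\sum_{j\ge1}K(c_j,y)+\sum_{c_j>y}e^{-(c_j-y)}\le\frac14$;

(ii) the block of $y$ contains no light point of $\Pi'$;

(iii) $\sum_{z\in\Pi'}1/p(z)\le n/10$.

For a fixed point $y$ added to $\Pi$, Markov's inequality bounds the three failure probabilities by $4(\theta+1/16)$, $65\theta$ and $10\theta$. Their sum is less than $1/2$. By the Mecke formula [14, Theorem 4.1], we can therefore fix a realization in which the set $S$ of good points satisfies
$$\sum_{y\in S}\frac{w(y)}{p(y)}\ge\frac\theta2\int w\,d\nu\ge\frac V{4800}. \tag{6}$$
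Condition (i) rules out repeated good points.

Let $S_j$ be the part of $S$ in block $j$, and ignore the blocks for which it is empty. Put $N_j=\lceil4\sum_{y\in S_j}1/p(y)\rceil$. Then $N_j\le5\sum_{y\in S_j}1/p(y)$. Together with (iii) and $p\ge10/n$, this gives $\sum_jN_j\le n$.

For distinct $y,z\in S$, condition (i) and (4) give $|z-y|\ge\frac34p(z)$. If a unit interval contains $q\ge1$ points of $S_j$, the Cauchy–Schwarz inequality applied to the gaps between them yields
$$\frac{N_j}4\ge\sum_{z\in S_j}\frac1{p(z)}\ge\frac34(q-1)^2 .$$
By (ii), $S_j$ contains at most one light point. Its other points lie in at most 65 unit intervals. Hence
$$|S_j|\le1+65\big(1+\sqrt{N_j}\big)\le131\sqrt{N_j}. \tag{7}$$

*Step 4: One job for each block.* Job $j$ is the following strategy. It starts at time $T_{c_j}+\delta$, or at time zero if $j=0$, and ends just before $T_{c_{j+1}}$. It exercises whenever $Z\in S_j$ and the refracting time permits, up to a maximum of $N_j$ times. Let $\xi_j$ be its number of exercises and $\nu^j$ its exercise measure. Different jobs are independent by the strong Markov property, and their exercises are at least $\delta$ apart.

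By (5), $\nu^j(\{z\})\le1/p(z)$, so $\mathbb Q\{\xi_j=N_j\}\le1/4$. Fix $y\in S_j$. Since $Z(L_y)=y$, at least one of the following occurs:

- $L_y$ precedes the start of the job. This has probability $K(c_j,y)$ for $j\ge1$, and zero for $j=0$.
- $L_y\ge T_{c_{j+1}}$. This has probability $e^{-(c_{j+1}-y)}$.
- $\xi_j=N_j$.
- $L_y\in[\tau,\tau+\delta)$ for an exercise time $\tau$ of the job. By (5), this has probability $\sum_z\nu^j(\{z\})K(z,y)$.

Adding these probabilities and using (i), we get $1\le\frac12+\nu^j(\{y\})p(y)$. Thus $\nu^j(\{y\})\ge1/(2p(y))$, and $\mathbb E^{\mathbb Q}\xi_j\ge N_j/10$. By (6), the rewards $R_j=\int w\,d\nu^j$ sum to at least $V/9600$.

*Step 5: Scheduling.* Apply Proposition 4.1, start the counter at zero, and carry out the accepted jobs. This strategy uses at most $\sum_jN_j\le n$ rights. The decision on job $j$ is known at time $T_{c_j}$ and is independent of that job's outcome. The reward is therefore at least $\frac14\cdot\frac9{10}\cdot V/9600$. The $i$th right is used only in $A_i=\bigcup_{j\in O_i}S_j$, and $|A_i|\le C_0\sqrt n$ by (7). Lemma 3.1 turns the strategy into a rule with at most $C_0\sqrt n$ levels per right.

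*Step 6: General $k$.* If $k\ge C_0$, use only $m=\min(n,\lfloor k^2/C_0^2\rfloor)$ rights, and recall that $V_n\le\lceil n/m\rceil V_m$. If $k<C_0$, use one right and one level. The hitting-time formulas give $h\le V^\circ_{1,1}(x)(\psi+\varphi)$, so $V^\circ_{1,1}(x)\ge V_1(x)/2\ge V_n(x)/(2n)$. Both cases give the stated bound. ∎

## 6. Examples

### 6.1. An oscillating payoff on an arbitrary diffusion

**Theorem 6.1.** *Fix $X$, $\beta$ and $x$. There is a constant $C$ such that, for every $n$ and for $\delta=1/n$, some smooth compactly supported payoff $h$, with $0\le h\le1$ and $h\not\equiv0$, satisfies*
$$V_{n,k}(x)\le C\,(k^2/n)^{1/4}\,V_n(x)\qquad\text{for all }k\ge1 .$$

*Proof.* Fix a continuous $g\not\equiv0$ with $0\le g\le1$, supported in a compact interval $J$. For any strategy and any sets $A_i$ of at most $k$ points, Lemma 3.2 and the Cauchy–Schwarz inequality give
$$\sum_{i=1}^n\nu_i(A_i\cap J)\le\sqrt{nk}\,\Big(\frac{\sqrt n}{c_J}\Big)^{1/2}=c_J^{-1/2}\,n\,(k^2/n)^{1/4}. \tag{8}$$

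Put $\gamma=\frac12\mathbb E_x\int_0^2e^{-\beta t}g(X(t))\,dt>0$. By averaging, there is $s\in[0,2\delta)$ such that exercising at the times $t_i=s+2(i-1)\delta$ earns at least $\gamma n$ from $g$. Given a finite set $S\subset\mathcal I\setminus\{x\}$, exercise instead at the first visit to $S$ after $t_i$, or at $t_i+\delta$ if that is earlier. The paths of $X$ are continuous and constant on no interval, so these times decrease to $t_i$ as $S$ increases to a dense set. By bounded convergence, we can fix $S$ so that this strategy earns at least $\gamma n/2$ from $g\mathbf 1_S$.

Let $h$ be smooth, with values in $[0,1]$, equal to one on $S\cap\{g>0\}$, and supported in a small neighborhood $U\subset J\setminus\{x\}$ of that set. Then $V_n(x)\ge\gamma n/2$.

We claim that $\sup_y\mathbb P_y\{X(\delta)\in U\}\le1/n$ when $U$ is small enough. Take a compact interval $J'$ containing $J$ in its interior. Choose $t_0\in(0,\delta)$ so that, from either endpoint of $J'$, the probability of reaching $J$ by time $t_0$ is at most $1/n$. By F.4, for small $U$ we have $\mathbb P_y\{X(t)\in U\}\le1/n$ for all $y\in J'$ and $t\in[t_0,\delta]$. This proves the claim for $y\in J'$. For the other $y$, apply the strong Markov property at $T_{J'}$.

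Now consider a $k$-rule. An exercise at time zero pays nothing. By the claim, the exercises with $\tau_i=\tau_{i-1}+\delta$ contribute at most one to the expected reward. By (1), all other exercises occur in $\partial D_i$, and (8) bounds their contribution. Dividing by $V_n(x)\ge\gamma n/2$ completes the proof. ∎

**Remark 6.1.** For $k$-level rules no oscillation is needed. Fix a payoff with $h/\varphi\to0$ at $a$ and $h/\psi\to0$ at $b$, such as $h(y)=y^+$ for Brownian motion, and let $\delta=1/n$. Averaging as above shows that $V_n(x)$ is at least a positive multiple of $n$. For each $\eta>0$ we have $h\le\eta(\psi+\varphi)$ outside some compact interval, so the exercises outside it earn at most $2\eta n$. By (8), $V^\circ_{n,k}(x)/V_n(x)\to0$ whenever $k=o(\sqrt n)$. Replacing the concave majorants of [5] by the polygons of Lemma 3.1, with $o(\sqrt n)$ vertices each, thus loses almost all of the value.

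### 6.2. A call on a diffusion with traps

By a *call model* we mean a model of §2 with $\mathcal I=(0,\infty)$, smooth coefficients, $h(y)=(y-1)^+$ and $\delta=1$. We construct call models in which, after a change of measure, the price passes through a sequence of traps and spends an almost exponential time in each.

Fix $n$ and positive numbers $M_1,\dots,M_J$ and $w_1,\dots,w_J$, and put $\Sigma=\sum_jM_j$. Let $L$ be a large parameter. Limits and $o(1)$ terms refer to $L\to\infty$ with everything else fixed.

Put $y_j=(2j-1)L$ for $j\le J$, and $y_{J+1}=\infty$. Let $\chi_j$ be a smooth probability density supported in $[y_j-2/L,\,y_j-1/L]$, and define
$$m=e^{-L^2}+\sum_jM_j\chi_j,\qquad dY=-\frac{dt}{m(Y)}+\frac{dB}{\sqrt{m(Y)}},\qquad Y(0)=0 .$$
Since $m$ is constant outside a compact set, both boundaries are natural. For large $L$ there is a smooth increasing diffeomorphism $\Phi:\mathbb R\to(0,\infty)$ with
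$$\Phi(y)=\begin{cases}e^{y-y_1+2},& y\le y_1-1/L,\\ 1+w_je^{y+y_j},& y_j\le y\le y_{j+1}-1/L .\end{cases}$$
Our call model is $X=\Phi(Y)$, with $x=\Phi(0)$ and $\beta=1/L$. We describe exercise sets in the coordinate $Y$.

The process $e^{2Y}$ is a martingale, since $m$ is bounded below. From now on, $\mathbb Q$ is the measure with this density process, and probabilities and expectations refer to $\mathbb Q$. Under $\mathbb Q$, the process $Y$ is a Brownian motion $Z$ with drift $+1$, time-changed by the inverse of the clock $\int_0^tm(Z(s))\,ds$. A strategy earns $\mathbb E\sum_ie^{-\beta\tau_i}w(Y(\tau_i))$, where $w(y)=e^{-2y}(\Phi(y)-1)^+$. With $I_j=[y_j-1/L,\,y_j+L/2]$, we have
$$w(y_j)=w_j,\qquad w\le e^{2/L}w_j\ \text{ on }I_j,\qquad w=o(1)\ \text{ uniformly off }\textstyle\bigcup_jI_j. \tag{9}$$

*Stage $j$* is the half-open time interval between the first visits of $Y$ to $(2j-2)L$ and to $2jL$. Its length $\zeta_j$ is independent of everything that precedes the stage. Given a rule, let $\xi_j$ be the number of indices $i$ such that $\tau_i$ falls in stage $j$ and $Y(\tau_i)\in\partial D_i\cap I_j$. Since $\delta=1$, we have $\xi_j\le\zeta_j+1$.

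**Proposition 6.1.** *As $L\to\infty$:*

*(a) $\zeta_j$ converges in law to an exponential variable with mean $M_j$, and $\mathbb E\zeta_j\to M_j$;*

*(b) $\liminf V_n(x)\ge\sum_jw_j\big(M_j(1-2\Sigma/n)-1\big)$;*

*(c) uniformly over all rules, the reward is at most $\sum_jw_j\mathbb E\xi_j+o(1)$.*

*Proof.* (a) Started from $y$, the process $Z$ has mean occupation density $e^{-2(y-z)^+}$ at $z$. Its total local time at a level above its starting point is exponential with mean one [4].

Consider the clock during the passage of $Z$ from $(2j-2)L$ to $2jL$. The constant term of $m$ contributes $2Le^{-L^2}$ in mean, and the earlier traps contribute at most $\Sigma e^{-2L}$ in mean. Trap $j$ contributes $M_j$ times an average of local times at levels within $2/L$ of $y_j$, with mean at most $M_j$. Local time is jointly continuous, and its law near $y_j$, seen from the first visit to $y_j-1$, does not depend on $L$. Hence the difference between the clock and $M_j$ times the local time at $y_j$ tends to zero in probability, uniformly over the passage. After the passage, $Z$ returns to $y_j$ with probability $e^{-2L}$. This proves convergence in law. The bounds on the means and Fatou's lemma give $\mathbb E\zeta_j\to M_j$.

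(b) The local time at $y_j$ is constant between visits to $y_j$. The uniform approximation in (a) therefore shows that, for each $\eta>0$ and with probability tending to one, $Y$ visits $y_j$ in every subinterval of stage $j$ of length $\eta$.

In stage $j$, exercise whenever $Y=y_j$ and the refracting time permits. If $T=\sum_j\zeta_j<n$, the rights do not run out, and on the event just described there are at least $\zeta_j/(1+\eta)-1$ exercises in stage $j$. The discount factor is at least $e^{-n/L}$. For the limiting independent exponential variables,
$$\mathbb E[\zeta_j;T\ge n]\le\mathbb E[\zeta_jT]/n\le2M_j\Sigma/n .$$
Apply Fatou's lemma and let $\eta\downarrow0$.

(c) Under $\mathbb Q$, the speed measure of $Y$ is $e^{2z}m(z)\,dz$, and the Green density with respect to it is $e^{-2(y\vee z)}$. By F.4, $p_1(y,y)\le e^{-2y}$, and so
$$\mathbb Q_y\{Y(1)\in dz\}\le e^{z-y}m(z)\,dz .$$
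On $I_j$ we have $m=e^{-L^2}$. Thus $\mathbb Q_y\{Y(1)\in I_j\}\le Le^{(2J+1)L-L^2}$ for all $y\ge-L$, while $Y$ reaches $-L$ only with probability $e^{-2L}$. Consequently, the probability that some exercise with $\tau_i=\tau_{i-1}+1$ occurs in $\bigcup_jI_j$ is $o(1)$, uniformly over rules. Also $0\notin I_j$, and $I_j$ is visited outside stage $j$ with probability at most $e^{-L}$. Now (c) follows from (1) and (9). ∎

### 6.3. Threshold rules

We first let the traps become shorter and more valuable. A threshold rule must decide in advance how many rights to spend on each trap. If a trap ends early, those rights still have to be used, and the later traps pass in the meantime.

**Theorem 6.2.** *There is an absolute constant $C$ such that, for every sufficiently large $n$, there is a call model in which every rule of the form $D_i=[x_i,\infty)$ earns at most*
$$C\,\frac{\log\log n}{\log n}\,V_n(x).$$

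*Proof.* Let $J$ be the largest integer with $8J^{4J}\le n$, so that $J\sim\log n/(4\log\log n)$. Take $M_j=J^{4(J-j+1)}$ and $w_j=1/M_j$. By Proposition 6.1(b), $\liminf V_n(x)\ge J/2-1$. We show that, for large $L$, all threshold rules earn at most 20.

Let $z_i$ be the thresholds in the coordinate $Y$. Let $\mathcal B_j$ be the set of indices $i$ with $\max(z_1,\dots,z_i)\in[(2j-2)L,2jL)$, and put $b_j=|\mathcal B_j|$. These sets are consecutive intervals of indices. Every index counted by $\xi_j$ lies in $\mathcal B_j$, and no right in $\mathcal B_l$ is used before stage $l$ begins. Therefore
$$\xi_j\le\min(b_j,\zeta_j+1)\ \mathbf 1\{\zeta_l+\dots+\zeta_j>b_l\text{ for all }l<j\}. \tag{10}$$
The right side is a bounded, almost everywhere continuous function of the stage lengths, and there are finitely many vectors $(b_j)$. At the cost of a uniform $o(1)$, we may thus compute its mean with exactly exponential lengths.

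Let $\mathcal G$ be the event that $\zeta_{l+1}+\dots+\zeta_J\le M_l/J$ for all $l<J$. By Markov's inequality, $\mathbb Q(\mathcal G^c)\le2/J^2$. Each variable $(\zeta_j+1)/M_j$ has $L^2$ norm at most 3. Hence $\mathcal G^c$ contributes at most $3\sqrt2$ to the weighted sum of the bounds (10).

Put $\eta_j=\min(1,b_j/M_j)$. On $\mathcal G$, the indicator in (10) vanishes unless $\zeta_l>(\eta_l-1/J)M_l$ for all $l<j$. This last event is independent of $\zeta_j$ and has probability at most $\exp(1-\sum_{l<j}\eta_l)$. Since $\mathbb E\min(b_j,\zeta_j+1)\le2\eta_jM_j$, the contribution of $\mathcal G$ is at most
$$2e^2\sum_j\eta_j\,e^{-(\eta_1+\dots+\eta_j)}\le2e^2\int_0^\infty e^{-t}\,dt=2e^2 .$$
As $2e^2+3\sqrt2<20$, Proposition 6.1(c) completes the proof. ∎

### 6.4. Nearly optimal rules

We now arrange the traps in a tree. A nearly optimal rule can rarely stay idle, so the number of rights it has used inherits the randomness of the traps at almost every scale. Each right must then be prepared for many different traps.

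**Theorem 6.3.** *For every $\kappa\in(0,1)$ there is $\varepsilon_\kappa>0$ such that, for every sufficiently large $n$, there is a call model in which*
$$V_{n,k}(x)\le(1-\varepsilon_\kappa)V_n(x)\qquad\text{for all }k\le n^\kappa .$$

*Proof.* Put $\theta=(1-\kappa)/2$ and $\Lambda=60/\theta$. Choose an integer $r\ge\Lambda$ with
$$r^{1-\theta}/(4\Lambda)>(2r)^\kappa. \tag{11}$$
Put $\varepsilon=\theta/(160r)$ and $M=8/\varepsilon$. Let $d$ be the largest integer with $M(2r)^d\le\varepsilon n/32$. Then $d\to\infty$ with $n$, and $n\le C_\kappa(2r)^d$ for a constant $C_\kappa$.

*Step 1: The model.* Index the traps by the vertices of the complete $r$-ary tree of depth $d$. List them in depth-first order, with each vertex before its descendants. A vertex of depth $s$ receives mean length $M_s$ and weight $w_s$, where
$$M_s=M(2r)^{d-s},\qquad w_s=\frac1{d\,r^sM_s}\quad(s<d),\qquad w_d=\frac1{r^dM}.$$
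Writing $|v|$ for the depth of $v$, we have
$$\Sigma\le2M_0,\qquad\sum_vw_{|v|}M_{|v|}=2,\qquad\sum_vw_{|v|}\le2/M=\varepsilon/4 .$$
Proposition 6.1(b) gives $\liminf V_n(x)\ge2-\varepsilon/2$. We show that, for large $n$ and then large $L$, no $k$-rule with $k\le n^\kappa$ earns more than $2-\varepsilon$. The theorem follows with $\varepsilon_\kappa=\varepsilon/4$.

*Step 2: A good rule is rarely idle.* Suppose that a $k$-rule earns more than $2-\varepsilon$. Define the idle time $\iota_v=\zeta_v+1-\xi_v\ge0$, and let $e_s$ be the average of $\mathbb E\iota_v/M_s$ over the vertices of depth $s$. For large $L$, Proposition 6.1 gives
$$\frac1d\sum_{s<d}e_s+e_d=\sum_vw_{|v|}\mathbb E\iota_v\le2\varepsilon. \tag{12}$$

Let $\bar\iota_v$ and $\bar\zeta_v$ be the sums of $\iota$ and $\zeta$ over the subtree rooted at $v$. For a leaf $u$ with ancestors $u_0,\dots,u_d=u$, call a depth $s<d$ *regular* if
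$$\bar\iota_{u_s}\le M_{s+1}\qquad\text{and}\qquad\bar\zeta_{u_{s+1}}\le\Lambda M_{s+1}.$$
If $u$ is chosen uniformly and independently of the path, then
$$\mathbb E\bar\iota_{u_s}=M_s\sum_{t\ge s}2^{s-t}e_t,\qquad\mathbb E\bar\zeta_{u_{s+1}}\le3M_{s+1}.$$
By (12) and Markov's inequality, the mean number of irregular depths is at most $(8r\varepsilon+3/\Lambda)d=\theta d/10$. So there are more than $\theta d$ of them with probability at most $1/10$. Moreover,
$$\mathbb Q\{\xi_u=0\}\le\mathbb Q\{\zeta_u\le M/4\}+\mathbb Q\{\iota_u>M/4\}\le\tfrac14+8\varepsilon .$$
Summing over the $r^d$ leaves, we conclude that
$$\sum_u\mathbb Q\{\xi_u\ge1\text{, and at least }(1-\theta)d\text{ depths are regular for }u\}\ge\frac{r^d}2. \tag{13}$$

*Step 3: The right in use at a leaf is unpredictable.* Fix a leaf $u$, an index $i$, and a set $S\subset\{0,\dots,d-1\}$. We claim that
$$\mathbb Q\{\tau_i\text{ falls in stage }u\text{, and all }s\in S\text{ are regular for }u\}\le(\Lambda/r)^{|S|}. \tag{14}$$
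Let $t_s$ be the starting time of stage $u_s$, and let $N_s$ be the number of exercises before $t_s$. All stages in $[t_s,t_{s+1})$ belong to the subtree of $u_s$. Hence
$$t_{s+1}-t_s-\bar\iota_{u_s}\le N_{s+1}-N_s\le t_{s+1}-t_s+1 .$$
If $\tau_i$ falls in stage $u$, then also $0\le i-N_{s+1}\le\bar\zeta_{u_{s+1}}+1$. On the event in (14), every $s\in S$ therefore satisfies
$$i-N_s-\Lambda M_{s+1}-2\ \le\ t_{s+1}-t_s\ \le\ i-N_s+M_{s+1}. \tag{15}$$

The interval in (15) is known at time $t_s$ and has length at most $(\Lambda+2)M_{s+1}$. The variable $t_{s+1}-t_s$ is independent of the past at $t_s$, and it is the sum of $\zeta_{u_s}$ and an independent variable. The distribution function of $\zeta_{u_s}$ converges uniformly to one whose density is at most $1/M_s$. For large $L$, the conditional probability of (15), given the past at $t_s$, is thus at most
$$\frac{\Lambda+2}{2r}+o(1)\le\frac\Lambda r .$$
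Whether (15) holds is known at time $t_{s+1}$, so successive conditioning proves (14).

*Step 4: Counting.* If $\xi_u\ge1$, then some $\tau_i$ falls in stage $u$ and $\partial D_i$ meets $I_u$. There are at most $nk$ pairs $(i,u)$ for which $\partial D_i$ meets $I_u$, and at most $2^d$ sets $S$. Combining (13) and (14), we obtain
$$\frac{r^d}2\le nk\,2^d\,(\Lambda/r)^{(1-\theta)d},\qquad\text{so that}\qquad k\ge\frac1{2C_\kappa}\Big(\frac{r^{1-\theta}}{4\Lambda}\Big)^d .$$
By (11) and $n\le C_\kappa(2r)^d$, this exceeds $n^\kappa$ once $n$ is large. ∎

Theorems 3.1, 5.1, 6.1 and 6.3 together give the following description of the worst case.

**Corollary 6.1.** *Let $\rho(n,k)$ be the infimum of $V_{n,k}(x)/V_n(x)$ over all models of §2. There are absolute constants $c,C>0$ such that*
$$c\min(1,k^2/n)\le\rho(n,k)\le C(k^2/n)^{1/4}.$$
*In particular, $\rho(n,k_n)\to0$ if and only if $k_n=o(\sqrt n)$. Moreover, $\rho(n,k_n)\to1$ if $k_n/n\to\infty$, and only if $\liminf\log k_n/\log n\ge1$. The last sentence remains true when the infimum is restricted to call models.*

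We have not determined the exact order of $\rho(n,k)$ when $k=o(\sqrt n)$, nor whether $o(n)$ boundary points per right can guarantee a ratio tending to one.
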